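# A Runge phenomenon for spline likelihood in measurement error models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a compactly supported variable measured with normal error can be estimated by writing its logarithm as a spline and maximizing the likelihood. The number of knots is usually regarded as the only choice that matters. We show that their location decides whether the method works at all. With $N$ evenly spread knots and a mild condition on the true density, the likelihood has no stationary point once $N$ exceeds a constant, even with infinitely many observations. The limiting population fit puts all its mass on a number of knot intervals of exact order $(N\log N)^{1/2}$, and its $L_1$ error tends to the largest possible value. We then prove that, with knots at the zeros of a Jacobi polynomial, the same unpenalized estimator exists with probability tending to one and attains the minimax rate. The proofs use spaces of entire functions and polynomial inequalities.

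*Keywords:* Deconvolution, Jacobi polynomials, log-spline, measurement error, sieve likelihood.

## 1 Introduction

Suppose that we observe independent copies $W_1,\dots,W_n$ of $W=X+U$. Here $X$ has an unknown density $f_0$ on $[0,1]$, and $U\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma$ known. Jiang, Ma and Carroll (2018) estimate $f_0$ by maximum likelihood over densities whose logarithm is a spline on $N$ evenly spread knots. They report the error-free rate of convergence. For normal errors that rate is not attainable: the minimax rate is logarithmic (Fan, 1991), and compact support improves it only to a power of $\log\log n/\log n$ (Meister, 2007).

A lower bound of this kind says nothing against the estimator itself. One would expect it to be consistent when $N$ grows slowly enough, since splines approximate $\log f_0$ well and the variance vanishes for each fixed $N$. This reasoning takes for granted that the *population* likelihood has a maximizer near $f_0$. Jiang, Ma and Carroll assume as much in their Condition (C6), which requires the expected score to have a root near the spline approximant of $f_0$. We ask whether such a root exists, and what the method converges to if it does not.

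For evenly spread knots and large $N$ there is no root anywhere, and no choice of $N$ gives consistency. The reason is that a normal mixture likelihood tries to match as many moments of $f_0$ as it can. Moments of order $k$ resolve distances of order $k^{-2}$ near an endpoint, while the knots resolve only $N^{-1}$. Only about $(N\log N)^{1/2}$ moments can be matched, and in matching them the fit abandons almost all of the knot intervals. Suitable knots that cluster at the endpoints remove the problem, with no penalty and no bound on the coefficients.

For directly observed data, log-spline likelihood on evenly spread knots is rate optimal (Stone, 1990). Spline methods for contaminated data include Mendelsohn and Rice (1982), Koo (1999) and Staudenmayer et al. (2008). A penalized log-spline likelihood underlies the $g$-modeling of Efron (2016); see also Wager (2015). To our knowledge, this literature does not determine the population target of the unpenalized method as $N$ grows.

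Two other lines of work are closer to our proofs. Polyanskiy and Wu (2020) count zeros of the gradient function of Lindsay (1983) to show that the nonparametric maximum likelihood estimator has $O(\log n)$ atoms; see Han, Shen and Wu (2026) for higher dimensions. We borrow their idea, and the $\log n$ term in Theorem 1 is essentially theirs. That bound is uninformative in the relevant range $N=o(\log n)$, whereas our other bounds do not involve $n$. In numerical analysis, Seidman (1980) constructed examples in which least squares projection for an ill-posed equation diverges. The instability of polynomials on evenly spaced points is quantified by Coppersmith and Rivlin (1992), Platte et al. (2011) and Adcock et al. (2019). Our problem differs in being nonlinear, and in that the failure occurs at each fixed $f_0$ in a wide class.

Section 2 describes the estimator and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

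## 2 Bspline likelihood estimation

### 2.1 The estimator

Fix a spline order $r\ge2$ and knots $0<t_1<\dots<t_N<1$, with $N\ge 2$. They divide $[0,1]$ into $N+1$ closed *knot intervals*, the longest of length $h$. Let $d=N+r$, and let $B_1,\dots,B_d$ be the Bsplines of order $r$ with these simple knots and $r$-fold boundary knots. They are continuous and nonnegative, and they sum to one. Write $S$ for their span and
$$\mathcal M=\Big\{e^{s}\Big/\int e^{s}:\ s=\sum_j\theta_jB_j\in S\Big\}.$$

We identify densities with measures, and write $F_0$ for the law of $X$. Let $\phi$ be the $N(0,\sigma^2)$ density, $p_G(w)=\int\phi(w-x)\,dG(x)$ and $p_0=p_{F_0}$. The estimator maximizes
$$\ell_n(G)=n^{-1}\sum_{i=1}^n\log p_G(W_i)$$
over $\mathcal M$. Throughout, $n=\infty$ means that sample averages are replaced by expectations. Maximizing $\ell_\infty$ is the same as minimizing $K(G)=\int p_0\log(p_0/p_G)$.

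### 2.2 Stationary points and their limits

The score has components
$$\frac{\partial\ell_n}{\partial\theta_j}=\int B_jQ_{n,G}\,dG,\qquad Q_{n,G}(x)=n^{-1}\sum_{i=1}^n\frac{\phi(W_i-x)}{p_G(W_i)}-1 .\tag{1}$$
They sum to zero, so fixing one coefficient for identifiability does not change the roots.

Let $\overline{\mathcal M}$ be the weak closure of $\mathcal M$, which is compact. Call $G\in\overline{\mathcal M}$ *$n$-stationary* if the $d$ integrals in (1) vanish. These integrals and $\ell_n$ are weakly continuous in $G$, by dominated convergence when $n=\infty$. Moreover, $\overline{\mathcal M}$ is invariant under tilting by $e^{tB_j}$. Hence the following are all $n$-stationary:

- the maximizers of $\ell_n$ on $\overline{\mathcal M}$;
- the limit points of maximizing sequences in $\mathcal M$;
- the limit points of sequences in $\mathcal M$ along which the score tends to zero.

Let $Z(G)$ be the number of knot intervals with positive $G$-mass. Every $G\in\mathcal M$ has $Z(G)=N+1$.

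## 3 Asymptotic results

### 3.1 Results for evenly spread knots

Each result uses some of the following conditions.

**(A1)** For some $a_0\in(0,1]$, $c_0>0$ and $\kappa\ge0$, the density $f_0$ is $r$ times continuously differentiable on $(0,a_0]$, and there $f_0(x)\ge c_0x^\kappa$ and $|(\log f_0)^{(r)}(x)|\ge c_0x^\kappa$.

**(A2)** $f_0$ belongs to the class $\mathcal F(q,L)$ of densities with $\|\log f_0\|_{C^q[0,1]}\le L$, where $L>0$ and $q$ is an integer with $2\le q\le r$.

**(A3)** The ratio of the longest to the shortest knot interval is at most a constant $c_h$.

**(A4)** The points $2t_j-1$ are the zeros of the Jacobi polynomial $P_N^{(r,r)}$.

Condition (A1) says that the spline model is not exact near the left endpoint; the right endpoint would serve equally well. If $f_0(x)=x^\alpha e^{u(x)}$ with $\alpha\ge0$ and $u$ analytic at zero, it holds unless $\alpha=0$ and $u$ is a polynomial of degree less than $r$ near zero. Condition (A2) is a standard smoothness requirement. Condition (A3) is the usual assumption on knots, and (A4) is our replacement for it. Constants $c,C,N_0$ depend only on $r$, $\sigma$ and the constants in the conditions in force.

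Let $\nu(a)$ be the number of knots in $(0,a]$, and let $m_0$ be the least integer $m\ge3$ with $5/m^2\le a_0$. Define
$$D=\min_{m\ge m_0}\ m\{\nu(5/m^2)+\log m\},$$
where $m$ ranges over integers. Under (A3) we have $\nu(a)\le CNa$, and taking $m\asymp(N/\log N)^{1/2}$ gives
$$D\le C(N\log N)^{1/2}.\tag{2}$$

**Proposition 1.** *Assume (A1). For any knots and any $f\in\mathcal M$, we have $\|f-f_0\|_1\ge e^{-CD}$ and $K(f)\ge e^{-CD\log D}$.*

Thus the fit to the observed distribution cannot be too good. We will see that a stationary point with mass on many knot intervals would fit better than this.

**Theorem 1.** *Assume (A1).*

*(a) For any knots, every $\infty$-stationary $G$ satisfies $Z(G)\le CD$.*

*(b) For $n\ge2$ there is an event $\mathcal E_n$ of probability at least $1-Cn^{-1/4}$ on which, simultaneously for all $N$ and all knots, every $n$-stationary $G$ satisfies*
$$Z(G)\le C\min(D\log D,\ \log n).$$

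**Corollary 1.** *Assume (A1) and (A3). For $N\ge N_0$ the expected score has no root. On $\mathcal E_n$, the sample score has no root for any $N\ge N_0$, so the maximum likelihood estimator does not exist.*

*Suppose also that $f_0$ is bounded. On $\mathcal E_n$, for every $N$, any sequence $f_j\in\mathcal M$ along which $\ell_n$ tends to its supremum, or the score tends to zero, satisfies*
$$\liminf_{j\to\infty}\|f_j-f_0\|_1\ge\max\{c,\ 2-C\|f_0\|_\infty N^{-1/2}(\log N)^{3/2}\}.$$

Because $\mathcal E_n$ does not depend on the knots, the corollary covers data-driven choices of $N$. No choice gives $L_1$ consistency. If $N\to\infty$, however slowly, the error tends to its maximal value 2.

The next result shows that Theorem 1(a) is sharp. Write $d_W$ for the Wasserstein distance of order one.

**Theorem 2.** *Assume (A1)–(A3). For $N\ge N_0$, every maximizer $G_N$ of $\ell_\infty$ on $\overline{\mathcal M}$ satisfies*
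$$Z(G_N)\asymp(N\log N)^{1/2},\qquad d_W(G_N,F_0)\asymp(N\log N)^{-1/2}.$$

The family $\mathcal M$ contains densities within $CN^{-q}$ of $f_0$ in the supremum norm. Theorem 2 shows that, with infinite data, the likelihood prefers a fit that converges weakly but lives on a set whose length tends to zero.

### 3.2 Results for Jacobi knots

By Theorem 1(a), the expected score can have a root only if $\nu(5/m^2)\ge cN/m-\log m$ for all $m\ge m_0$. The knots must therefore cluster quadratically at the endpoint. Under (A4) they do.

**Theorem 3.** *Assume (A2) and (A4).*

*(a) For $N\ge N_0$, $\ell_\infty$ attains its maximum on $\mathcal M$, and every maximizer $f$ satisfies $\|f-f_0\|_2\le CN^{-q}$.*

*(b) Fix $a\in(0,1/2)$. With probability tending to one uniformly over $\mathcal F(q,L)$, the following holds for all $N_0\le N\le a\log n/\log\log n$: the maximum likelihood estimator exists, and every version $\hat f$ of it satisfies $\|\hat f-f_0\|_2\le CN^{-q}$. In particular, $N=\lfloor a\log n/\log\log n\rfloor$ gives*
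$$\|\hat f-f_0\|_2=O_p\{(\log\log n/\log n)^q\}.$$

*(c) No estimator has a faster rate uniformly over $\mathcal F(q,L)$.*

Parts (a) and (b) concern global maximizers of a likelihood that need not be concave, over an unbounded parameter space. The rate in (c) is that of Meister (2007); we include a short proof for the present class.

## 4 Examples

The density $f_0(x)=2(1+x)/3$ satisfies (A1) and (A2) for every $r$, with $L$ large enough. Take cubic splines and $N=\lfloor\log n/(3\log\log n)\rfloor$. With equally spaced knots the $L_1$ error tends to 2. With Jacobi knots it is $O_p\{(\log\log n/\log n)^4\}$. Knots at the quantiles of $f_0$ satisfy (A3), so they fail as well.

The beta density with both parameters equal to 4, used in the simulations of Jiang, Ma and Carroll (2018), satisfies (A1). Corollary 1 therefore applies to it under normal errors. Their simulations have at most six knots and we do not evaluate $N_0$, so we draw no conclusion about their numerical results.

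Finally, let $t_j=\{j/(N+1)\}^\gamma$ with $1\le\gamma<2$. Taking $m\asymp(N/\log N)^{\gamma/2}$ gives $D\le CN^{\gamma/2}(\log N)^{1-\gamma/2}$, so $D\log D=o(N)$. By Theorem 1, every power grading weaker than quadratic fails under (A1).

## 5 Discussion

With normal measurement error, limiting the number of evenly spread knots does not regularize the log-spline likelihood. The failure is present in the population, so it cannot be attributed to sampling noise. Moving the knots is enough to obtain a minimax estimator.

Our negative results do not apply to penalized fits or to algorithms stopped early. They do show that, with evenly spread knots, such a device is needed even for infinite samples. We have not treated other error laws or the regression problem. For Jacobi knots, the behavior between $N=\log n/(2\log\log n)$ and $N=C\log n$ remains open.

## Appendix

Let $\Pi_k$ denote the polynomials of degree at most $k$, and $T_k$ the Chebyshev polynomial. We use the classical inequalities of Markov, Bernstein and Jackson, and the standard properties of Bsplines, all found in DeVore and Lorentz (1993). In particular, $P\in\Pi_k$ satisfies $|P(z)|\le(2|z|+1)^k\max_{[-1,1]}|P|$ for complex $z$.

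For $x=\sin^2\vartheta$, put
$$\Phi_m(x)=\frac{1-T_m(1-2x)}{2m^2x}=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}\in\Pi_{m-1}.$$
On $[0,1]$,
$$0\le\Phi_m(x)\le\min\{1,(m^2x)^{-1}\},\qquad 1-\Phi_m(x)\le2m^2x,\qquad \Phi_m\ge 2/5\ \text{ on }[0,m^{-2}].\tag{A.1}$$

Under (A2), and either (A3) or (A4), we have $h\le C/N$. Hence there is $s_0\in S$ with $\|s_0-\log f_0\|_\infty\le CN^{-q}$. For $v\in S$ put $\Psi(v)=e^{s_0+v}-f_0-f_0v$. Then
$$|\Psi(v)|\le C(N^{-q}+v^2)\quad\text{pointwise, if }\|v\|_\infty\le1.\tag{A.2}$$

### A.1 Preliminary bounds

Here all mixing measures are allowed to live on $[-1,1]$. For complex $z$ let
$$\mu_G(z)=(\pi\sigma^2)^{-1}\int e^{-|z-x|^2/\sigma^2}dG(x),\qquad \mu_0=\mu_{F_0}.$$
Uniformly in $G$, $\mu_G(z)=\exp\{-|z|^2/\sigma^2+O(1+|z|)\}$. Let $H$ be the Hilbert space of entire functions with $\|Q\|_H^2=\int|Q|^2\mu_0<\infty$, where integrals against $\mu_G$ are with respect to area. Parts (c) and (d) below are moment comparisons of a familiar type (Wu and Yang, 2020).

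**Lemma 1.**

*(a) For entire $Q$, $|\int Q\,d(G-F_0)|^2\le2K(G)\int|Q|^2(\mu_G+\mu_0)$ whenever the last integral is finite.*

*(b) If $cf_0\le f\le Cf_0$, then $K(f/\int f)\le C\sup_{\|Q\|_H\le1}|\int Q(f-f_0)|^2$.*

*(c) If $P\in\Pi_k$, $k\ge1$, and $|P|\le1$ on $[0,1]$, then $|\int P\,d(G-F_0)|^2\le(Ck)^kK(G)$.*

*(d) If $f$ is as in (b) and $f-f_0$ is orthogonal to $\Pi_k$, $k\ge1$, then $K(f)\le(C/k)^k$.*

*(e) There is a random variable $\epsilon_n$ with $E\epsilon_n\le Cn^{-1/2}$ such that $|\ell_n(F_0)-\ell_n(G)-K(G)|\le\epsilon_n$ for all $G$.*

*Proof.* For each real $x$, the map $\psi\mapsto Q(z)=\int\psi(w)\phi(w-z)\,dw$ is an isometry from $L_2\{\phi(\cdot-x)\}$ onto the entire functions that are square integrable against $\mu_{\delta_x}$ (Bargmann, 1961). The function $\psi$ corresponding to a given $Q$ does not depend on $x$, because convolution with $\phi$ is injective. Integrating over $x$ gives
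$$\int|\psi|^2p_G=\int|Q|^2\mu_G,\qquad\int\psi p_G=\int Q\,dG.$$
Part (a) follows from the Cauchy–Schwarz inequality and $\int(\sqrt{p_G}-\sqrt{p_0})^2\le K(G)$.

For (b), let $p=f*\phi$. The inequality $\log t\le t-1$, used twice, gives
$$K\Big(f\Big/\!\int f\Big)\le\int\frac{(p-p_0)^2}{p}\le C\int\frac{(p-p_0)^2}{p_0}.$$
The last integral is the supremum of $|\int\psi(p-p_0)|^2$ over the unit ball of $L_2(p_0)$. Now apply the isometry.

Part (c) follows from (a) and $|P(z)|\le(4|z|+3)^k$.

For (d), the mean value property gives $|Q(z)|\le e^{C(1+|z|^2)}$ when $\|Q\|_H\le1$. By Cauchy's estimate on $|z|=2+\sqrt k$, the Taylor polynomial of degree $k$ is within $(C/k)^{k/2}$ of $Q$ on $[-1,1]$. Now use (b).

For (e), the derivative of $\log(p_G/p_0)$ is $\sigma^{-2}$ times a difference of two posterior means, so it is bounded by $2/\sigma^2$. Take $\epsilon_n$ to be $2/\sigma^2$ times the $L_1$ distance between the empirical and true distribution functions of $W$. ∎

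### A.2 Proof of Proposition 1

Take $m$ attaining the minimum in $D$. Put $b=m^{-2}$, $\nu=\nu(5b)$ and $u=\log f-\log f_0$. The knots divide $(0,5b]$ into at most $\nu+1$ pieces. On each piece $u^{(r)}=-(\log f_0)^{(r)}\neq0$, so $u$ has at most $r$ zeros there.

Let $\omega$ be the monic polynomial whose zeros are the sign changes of $u$ in $(0,5b)$. Its degree $j$ is at most $r(\nu+1)$. For an integer $M\ge j$ let $P=\pm\omega\Phi_m^M$, with the sign chosen so that $P(f-f_0)\ge0$ on $(0,5b]$. Then $P\in\Pi_{Mm}$ and $|P|\le1$ on $[0,1]$. For $x\ge5b$, (A.1) gives $|P(x)|\le x^j(b/x)^M\le b^j5^{j-M}$. Hence
$$\Big|\int_{5b}^1P(f-f_0)\Big|\le2b^j5^{j-M}.\tag{A.3}$$

We use two standard sublevel estimates. A monic polynomial of degree $j\ge1$ has modulus at most $\varepsilon^j$ on a real set of length at most $4\varepsilon$ (Pólya's inequality). If $|u^{(r)}|\ge\lambda$ on an interval, then $|u|\le\delta$ on a subset of length at most $C_r(\delta/\lambda)^{1/r}$.

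Apply these on $[b/2,b]$ with $\varepsilon=b/32$, $\lambda=c_0(b/2)^\kappa$ and $\delta=cb^{\kappa}\{b/(\nu+1)\}^r\le1$. For small $c$, each exceptional set has total length at most $b/8$. On the remaining set, of length at least $b/4$, we have $|\omega|\ge(b/32)^j$ and $|f-f_0|=f_0|e^u-1|\ge c_0(b/2)^\kappa\delta/2$. Therefore
$$\int_0^{5b}P(f-f_0)\ge c\,(2/5)^M(b/32)^jb^{2\kappa+r+1}(\nu+1)^{-r}.\tag{A.4}$$

The ratio of the bound in (A.3) to that in (A.4) is at most $C\,160^j2^{-M}m^{2(2\kappa+r+1)}(\nu+1)^r$. This is below $1/2$ for $M=\lceil C_1(\nu+\log m)\rceil$ with $C_1$ large. Then $Mm\le CD$ and
$$\int_0^1P(f-f_0)\ge e^{-CM\log m}\ge e^{-CD}.$$
This proves the first claim, and Lemma 1(c) gives the second. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Let $G$ be $n$-stationary and write $Q=Q_{n,G}$. If a knot interval $I$ has positive mass, then $\int_IB_j\,dG>0$ for some $j$. Since $\int B_jQ\,dG=0$, the continuous function $Q$ vanishes somewhere on the support of $B_j$. A point lies in at most $r+1$ supports, and a support meets at most $r+2$ knot intervals. Thus $Q$ has $y$ distinct zeros in $[0,1]$ for some $y\ge Z(G)/C$, and it suffices to bound $y$.

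Let $\mathcal E_n$ be the event that $\epsilon_n\le n^{-1/4}$ and
$$n^{-1}\sum_ie^{W_i^2/(8\sigma^2)}\le1+Ee^{W^2/(8\sigma^2)}.$$
The summands have bounded variance, so $\mathcal E_n$ has the stated probability. We work on $\mathcal E_n$ when $n$ is finite, and set $\epsilon_\infty=0$.

From $p_G(w)\ge\phi(w)e^{-(|w|+1/2)/\sigma^2}$ we obtain
$$|\phi(w-z)|/p_G(w)\le e^{w^2/(8\sigma^2)}e^{C(1+|z|^2)}.$$
So $Q$ is entire and $|Q(z)|\le e^{C(1+|z|^2)}$. Divide $Q$ by the monic polynomial with the $y$ zeros, and apply the maximum principle on $|z|\le t$. For $t>1$ and $0\le x\le t$ this gives
$$|Q(x)|\le\Big\{\frac{\max(x,1)}{t-1}\Big\}^ye^{C(1+t^2)}.\tag{A.5}$$
Taking $t=2+\sqrt y$ shows that $\max_{[0,1]}|Q|\le(C/y)^{y/2}$. On the other hand,
$$\int Qf_0=n^{-1}\sum_i\frac{p_0(W_i)}{p_G(W_i)}-1\ge\ell_n(F_0)-\ell_n(G)\ge K(G)-\epsilon_n.$$
The bound on $K$ in Proposition 1 extends to $\overline{\mathcal M}$ by continuity, so
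$$e^{-CD\log D}-\epsilon_n\le(C/y)^{y/2}.\tag{A.6}$$
For $n=\infty$ this forces $y\le CD$, which proves (a).

Now let $n$ be finite. On $\mathcal E_n$ we have $\max_i|W_i|\le C(\log n)^{1/2}$. At $x=4\max_i|W_i|+C_2$, with $C_2$ large, each ratio $\phi(W_i-x)/p_G(W_i)$ is at most $1/2$. Thus $|Q(x)|\ge1/2$, and (A.5) with $t=2x+1$ gives $y\le C\log n$.

If the first term in (A.6) is at least $2n^{-1/4}$, then $y\le CD$ as before. Otherwise $\log n\le CD\log D$, and so $y\le CD\log D$. This proves (b).

For the corollary, a root in $\mathcal M$ would have $Z(G)=N+1$, which contradicts Theorem 1 and (2) for large $N$. Next, pass to a subsequence of $f_j$ that attains the lower limit and converges weakly. Its limit $G$ is $n$-stationary. Let $A$ be the union of the knot intervals with positive $G$-mass. The $f_j$-mass of any neighborhood of $A$ tends to one, so the lower limit is at least
$$2\{1-F_0(A)\}\ge2-2\|f_0\|_\infty hZ(G).$$
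This gives the second bound in the maximum. By (A1) and the fact that $f_0$ is a density, this argument applies to every bounded $f_0$ under consideration; for large $N$ it gives a lower limit of at least 1, and for the remaining $N$ Proposition 1 gives a positive constant $c$, which may depend on $\|f_0\|_\infty$. ∎

### A.4 Proof of Theorem 2

The next lemma extends the upper bound of Coppersmith and Rivlin (1992) from equally spaced points to arbitrary dense sets.

**Lemma 2.** *There are absolute constants $c,C$ with the following property. Suppose that a finite set $\Xi\subset[0,1]$ meets every closed subinterval of length $\eta$, and that $k^2\eta\ge1$ and $k\eta\le c$. Then $\|P\|_\infty\le e^{Ck^2\eta}\max_\Xi|P|$ for all $P\in\Pi_k$.*

*Proof.* Let $m=\lfloor c_1/(k\eta)\rfloor$, with $c_1$ small and $c=c_1/3$. Then $3\le m\le k$, and $M=\lceil k/m\rceil\le Ck^2\eta$. Put
$$V(x)=\{1-\Phi_m(x)\}^M\{1-\Phi_m(1-x)\}^M.$$
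Then $0\le V\le1$ and $PV\in\Pi_{5k}$.

By (A.1), $V\ge4^{-M}$ on $J=[2/m^2,1-2/m^2]$. The Chebyshev bound for growth outside an interval gives $\|P\|_\infty\le e^{Ck/m}\max_J|P|$. Hence $\|P\|_\infty\le C_0^M\|PV\|_\infty$ with $C_0\ge1$ absolute.

Set $\varepsilon=1/(4C_0)$. Within $\varepsilon/m^2$ of an endpoint, (A.1) gives $V\le(2\varepsilon)^M$. So $|PV|$ is maximized at a point $x^*$ farther than $\varepsilon/m^2$ from both endpoints. For small $c_1$ we have $\eta\le\varepsilon/(2m^2)$. Bernstein's inequality then bounds $|(PV)'|$ by $10km\varepsilon^{-1/2}\|PV\|_\infty$ within distance $\eta$ of $x^*$. Since $km\eta\le c_1$, some point of $\Xi$ has $|PV|\ge\|PV\|_\infty/2$. ∎

*Matching moments.* Let $b_j=\int f_0B_j$, so that $b_j\ge c/N$. For any polynomial $P$ we have $b_j^{-1}\int f_0B_jP=P(\xi_j)$ for some $\xi_j$ in the support of $B_j$. The points $\xi_j$ meet every subinterval of length $(r+1)h$. Take $k=\lfloor c_2(N\log N)^{1/2}\rfloor$ with $c_2$ small. For large $N$, Lemma 2 gives
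$$\|P\|_\infty\le N^{1/4}\max_jb_j^{-1}\Big|\int f_0B_jP\Big|,\qquad P\in\Pi_k.$$

For $v=\sum\theta_jB_j$ write $\|v\|_*=\sum b_j|\theta_j|$. By the Hahn–Banach theorem, for each $\Delta\in L_1$ there is $v\in S$ such that $f_0v-\Delta$ is orthogonal to $\Pi_k$ and $\|v\|_*\le N^{1/4}\|\Delta\|_1$.

On the ball $\|v\|_*\le N^{-3/2}$ we have $\|v\|_\infty\le CN^{-1/2}$ and $\|v\|_1\le CN^{-3/2}$. So $\|\Psi(v)\|_1\le CN^{-2}$ by (A.2). Associate with $v$ the set of $v'$ in the ball for which $f_0v'+\Psi(v)$ is orthogonal to $\Pi_k$. These sets are nonempty and convex, and the correspondence has a closed graph. Kakutani's theorem gives a fixed point $v$.

The function $f^\dagger=e^{s_0+v}$ has the same moments of orders $0,\dots,k$ as $f_0$. In particular it belongs to $\mathcal M$. By Lemma 1(d),
$$K(G_N)\le K(f^\dagger)\le(C/k)^k.$$

*Conclusion.* By Lemma 1(c), $|\int P\,d(G_N-F_0)|\le k^{-1}\|P\|_\infty$ for $P\in\Pi_{\lfloor k/2\rfloor}$ and large $k$. Jackson's theorem for Lipschitz functions then gives $d_W(G_N,F_0)\le C/k$.

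Write $Z=Z(G_N)$, and let $A$ be the union of the knot intervals with positive mass. Theorem 1(a) and (2) give $Z\le Ck$, so $A$ has length at most $1/2$ for large $N$. Its complement has at most $Z+1$ components. Therefore
$$d_W(G_N,F_0)\ge\int\operatorname{dist}(x,A)f_0(x)\,dx\ge c/Z.$$
These three bounds give both assertions. ∎

### A.5 Proof of Theorem 3

For parts (a) and (b) we rescale $[0,1]$ to $[-1,1]$, which changes only $\sigma$ and $L$. We assume throughout that $N$ is large.

We use two facts about the zeros $t_j=-\cos\vartheta_j$ of $P_N^{(r,r)}$ (Szegő, 1975; Nevai, 1979). With $\vartheta_0=0$ and $\vartheta_{N+1}=\pi$, we have $\vartheta_{j+1}-\vartheta_j\asymp N^{-1}$. The Gauss quadrature weights for $(1-x^2)^r$ satisfy $\lambda_j\asymp N^{-1}(1-t_j^2)^{r+1/2}$. In particular, the knot intervals have length at least $cN^{-2}$, so
$$\|v\|_\infty\le CN\|v\|_2,\qquad v\in S.\tag{A.7}$$

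The first lemma shows that splines on these knots are stably determined by exactly $d$ moments. Its main step is a stability property of Gauss–Lobatto type interpolation, proved along the lines of Bernardi and Maday (1992).

**Lemma 3.** *Let $c\le w\le C$ and $|w'|\le C$ on $[-1,1]$. For every $v\in S$ there is a nonzero $P\in\Pi_{d-1}$ with $\int wvP\ge c\|v\|_2\|P\|_2$.*

*Proof.* We first show that for each $u\in L_2$ there is $P_u\in\Pi_{d-1}$ with $u-P_u\perp S$ and $\|P_u\|_2\le C\|u\|_2$.

Let $\mathcal L_j$ be the orthonormal Legendre polynomials, and let the superscript $[l]$ denote $l$-fold integration from $-1$. Rodrigues' formula gives, for $i,j\ge l$,
$$\int\mathcal L_i^{[l]}\mathcal L_j^{[l]}(1-x^2)^{-l}=\delta_{ij}\frac{(j-l)!}{(j+l)!}.\tag{A.8}$$
Let $u_0$ be the orthogonal projection of $u$ on $\Pi_{d-1}$, and put $e=(u-u_0)^{[r]}$. Then $e$ and its first $r-1$ derivatives vanish at $\pm1$. By (A.8) with $l=r$ and $l=r-1$,
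$$\int e^2(1-x^2)^{-r}+N^{-2}\int(e')^2(1-x^2)^{1-r}\le CN^{-2r}\|u\|_2^2.\tag{A.9}$$

Let $\tilde e=(1-x^2)^rp$, with $p\in\Pi_{N-1}$, interpolate $e$ at the knots. Put $\delta_j=N^{-1}(1-t_j^2)^{1/2}$. Gauss quadrature is exact for $p^2$, so
$$\int\tilde e^2(1-x^2)^{-r}=\sum_j\lambda_jp(t_j)^2\le C\sum_j\delta_j(1-t_j^2)^{-r}e(t_j)^2.$$
There are disjoint intervals $J_j\ni t_j$ of length $c\delta_j$ on which $1-x^2\asymp1-t_j^2$. On each of them,
$$\delta_je(t_j)^2\le C\int_{J_j}\{e^2+\delta_j^2(e')^2\}.$$
By (A.9), the preceding sum is therefore at most $CN^{-2r}\|u\|_2^2$.

The polynomial $\tilde e^{(r)}$ is a combination of $\mathcal L_r,\dots,\mathcal L_{d-1}$, and $\tilde e$ is its $r$-fold integral. So (A.8) yields $\|\tilde e^{(r)}\|_2\le C\|u\|_2$. Set $P_u=u_0+\tilde e^{(r)}$. Then $u-P_u=(e-\tilde e)^{(r)}$. The function $e-\tilde e$ vanishes at the knots, and vanishes with its first $r-1$ derivatives at $\pm1$. Integration by parts shows that $u-P_u\perp S$.

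Now let $v=\sum\theta_jB_j\ne0$, and put $u=\sum\theta_jw(\xi_j)B_j$ with $\xi_j$ in the support of $B_j$. For arbitrary knots, $\|\sum\theta_jB_j\|_2^2\asymp\sum\theta_j^2|\operatorname{supp}B_j|$. Hence $\|wv-u\|_2\le Ch\|v\|_2$ and $\|u\|_2\asymp\|v\|_2$. Since $\int uP_u=\|u\|_2^2$, the polynomial $P=P_u$ has the required property. ∎

We must now compare $K$ with the first $d$ moments. The comparison has to be accurate to a constant factor, although $K$ is of size $\exp\{-N\log N+O(N)\}$. We achieve this by multiplying the polynomials by an extremal entire function.

**Lemma 4.** *There are a number $\Lambda$ with $0<\Lambda^2\le(Cd)^d$, a real function $g$, and a linear map $\mathcal T:\Pi_{d-1}\to C[-1,1]$ with the following properties.*

*(i) On $[-1,1]$, $c\le g\le1$ and $|g'|\le C$.*

*(ii) For all $G$ and all $P\in\Pi_{d-1}$, $|\int gP\,d(G-F_0)|\le C\Lambda\|P\|_2K(G)^{1/2}$.*

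*(iii) $\|\mathcal TP-gP\|_\infty\le Cd^{-1/2}\|P\|_2$.*

*(iv) If $\Delta\in L_1$ is orthogonal to $\mathcal T\Pi_{d-1}$, then $|\int Q\Delta|\le\Lambda^{-1}\|\Delta\|_1\|Q\|_H$ for all $Q\in H$.*

*Proof.* Put $\Gamma=(4\sigma^2d/e)^d$ and $\rho=\sigma\sqrt d/10$. For $|z|\ge1$,
$$2^{d-1}(|z|-1)^d\le|T_d(z)|\le2^{d-1}(|z|+1)^d,$$
and the upper bound holds for all $z$. It gives $\|T_d\|_H^2\le e^{C\sqrt d}\Gamma$. The lower bound gives $|T_d|^2\mu_0\ge e^{-C\sqrt d}\Gamma$ on the annulus $\sigma\sqrt d\le|z|\le\sigma\sqrt d+1$. By subharmonicity, every entire $R$ therefore satisfies
$$\max_{|z|\le5\rho}|R(z)|^2\le e^{C\sqrt d}\,\Gamma^{-1}\|T_dR\|_H^2.\tag{A.10}$$
Since $(2\rho+1)^{2d}\le e^{C\sqrt d}(e/100)^d\Gamma$, it follows that
$$\int_{|z|\le\rho}|PR|^2(1+|z|)\mu_0\le2^{-d}\|P\|_\infty^2\|T_dR\|_H^2,\qquad P\in\Pi_d.\tag{A.11}$$

*The extremal function.* Minimize $\|T_dR\|_H$ over entire $R$ and $x\in[-1,1]$, subject to $R(x)=1$. A normal families argument shows that the minimum $\Lambda>0$ is attained, say at $(g,x_*)$. For this $x_*$ the minimizer is unique by strict convexity, so $g$ is real on the real line. By definition,
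$$\max_{[-1,1]}|R|\le\Lambda^{-1}\|T_dR\|_H\quad\text{for all entire }R.\tag{A.12}$$
In particular, $|g|\le1$ on $[-1,1]$. Also $\Lambda^2\le\|T_d\|_H^2\le e^{C\sqrt d}\Gamma$, so (A.10) gives $|g|\le e^{C\sqrt d}$ on $|z|\le5\rho$.

Suppose that $g(\alpha)=0$ for some $|\alpha|\le\rho/5$. The entire function $R(z)=g(z)(x_*-\alpha)/(z-\alpha)$ has $R(x_*)=1$ and $|R|\le|g|/2$ on $|z|\ge\rho$. By (A.11) with $P=T_d$,
$$(1-2^{-d})\|T_dR\|_H^2\le\Lambda^2/4,$$
which contradicts minimality.

Thus $\log g$ is analytic on $|z-x_*|\le\rho/6$, vanishes at $x_*$, and has real part at most $C\sqrt d$. The Borel–Carathéodory inequality gives $|\log g|\le C\sqrt d/\rho\le C'$ on $|z-x_*|\le3$. Together with Cauchy's estimate, this proves (i).

*Norms of $gP$.* Let $P\in\Pi_{d-1}$. Expand $P$ in Chebyshev polynomials of the second kind, $U_j$. The coefficients have Euclidean norm at most $\|P\|_2$. For $|z|\ge2$ write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge|z|$. Then $|U_j(z)|\le C|\zeta|^j$ and $|T_d(z)|\ge c|\zeta|^d$. Hence
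$$|P(z)|\le C\|P\|_2|T_d(z)|/|z|,\qquad|z|\ge2.$$
Use this for $|z|\ge\rho$. For $|z|\le\rho$ use (A.11) and $\|P\|_\infty\le Cd\|P\|_2$. We obtain
$$\|gP\|_H^2\le Cd^{-1}\Lambda^2\|P\|_2^2,\qquad\int|gP|^2(1+|z|)\mu_0\le Cd^{-1/2}\Lambda^2\|P\|_2^2.\tag{A.13}$$

Let $x'$ be the point of $[-1,1]$ nearest to $z$. If $|x-x'|\le1/(1+|z|)$, then $|z-x|^2\le|z-x'|^2+3$. As $f_0\ge c$, this shows that $\mu_G(z)\le C(1+|z|)\mu_0(z)$ for every $G$. Lemma 1(a) and (A.13) now give (ii).

*The map $\mathcal T$.* Let $H_0$ be the closed subspace of functions in $H$ that vanish at the $d$ zeros of $T_d$. By (A.12) and $|T_d|\le1$, every $Q\in H_0$ satisfies $\max_{[-1,1]}|Q|\le\Lambda^{-1}\|Q\|_H$.

Define $\mathcal TP$ as the orthogonal projection of $gP$ on $H_0^\perp$. It is real when $P$ is real. Since $gP-\mathcal TP\in H_0$ has norm at most $\|gP\|_H$, (iii) follows from (A.13).

The functions $\mathcal TP$ and $gP$ agree at the zeros of $T_d$, so $\mathcal T$ is injective. Its range therefore spans $H_0^\perp$, which has dimension at most $d$. In (iv) we may thus replace $Q$ by its projection on $H_0$, and the claim follows. ∎

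**Lemma 5.** *Let $\mathcal U$ be either $\mathcal T$ or the map $P\mapsto gP$. Let $\lambda$ be a linear functional on $\Pi_{d-1}$ with $|\lambda(P)|\le C_3N^{-q}\|P\|_2$. For $N$ large, depending on $C_3$, there is $s\in S$ with $\|s-s_0\|_2\le C(1+C_3)N^{-q}$ and*
$$\int(e^s-f_0)\,\mathcal UP=\lambda(P),\qquad P\in\Pi_{d-1}.$$

*Proof.* Define $\mathcal A$ from $S$ to the dual of $\Pi_{d-1}$ by $(\mathcal Av)(P)=\int f_0v\,\mathcal UP$, with both spaces carrying $L_2$ norms. Lemma 3 with $w=f_0g$, and Lemma 4(iii), give $\|\mathcal Av\|\ge c\|v\|_2$. Both spaces have dimension $d$, so $\mathcal A$ is invertible and $\|\mathcal A^{-1}\|\le C$.

With $s=s_0+v$, the required equation is
$$v=\mathcal A^{-1}\Big\{\lambda-\int\Psi(v)\,\mathcal U(\cdot)\Big\}.$$
On the ball $\|v\|_2\le C_4N^{-q}$, (A.2) and (A.7) give $\|\Psi(v)\|_2\le C(N^{-q}+C_4^2N^{1-2q})$. Take $C_4$ to be a large multiple of $1+C_3$. Since $q>1$, the right side maps the ball into itself for large $N$, and Brouwer's theorem applies. ∎

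*Proof of (a) and (b).* Apply Lemma 5 with $\mathcal U=\mathcal T$ and $\lambda=0$, and call the solution $s^\dagger$. By (A.7), $e^{s^\dagger}\asymp f_0$ and $\|e^{s^\dagger}-f_0\|_1\le CN^{-q}$. Let $f^\dagger\in\mathcal M$ be the normalization of $e^{s^\dagger}$. Lemmas 1(b) and 4(iv) give
$$K(f^\dagger)\le C\Lambda^{-2}N^{-2q}.$$

Suppose that
$$\epsilon_n\le\Lambda^{-2}N^{-2q},\tag{A.14}$$
which is automatic for $n=\infty$. Let $f=e^s$ be any member of $\mathcal M$ with $\ell_n(f)\ge\ell_n(f^\dagger)$. Then $K(f)\le K(f^\dagger)+2\epsilon_n\le C\Lambda^{-2}N^{-2q}$.

By Lemma 4(ii), the functional $\lambda(P)=\int(f-f_0)gP$ satisfies the hypothesis of Lemma 5, with a constant that does not depend on $f$. So there is $s'\in S$ with $\|s'-s_0\|_2\le CN^{-q}$ and
$$\int(e^s-e^{s'})gP=0,\qquad P\in\Pi_{d-1}.$$
The spline $s-s'$ has at most $d-1$ sign changes. Hence some nonzero $P\in\Pi_{d-1}$ makes this integrand nonnegative, which forces $s=s'$.

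We have shown that the nonempty closed set
$$\Big\{s\in S:\int e^s=1,\ \ell_n(e^s)\ge\ell_n(f^\dagger)\Big\}$$
lies within $L_2$ distance $CN^{-q}$ of $s_0$. It is therefore compact, and the maximum of $\ell_n$ is attained. By (A.7), every maximizer satisfies $\|f-f_0\|_2\le CN^{-q}$. This proves (a).

For $N\le a\log n/\log\log n$ we have $\Lambda^2N^{2q}\le e^{N\log N+CN}\le n^{a+o(1)}$. Fix $\gamma\in(a,1/2)$. By Lemma 1(e), $\epsilon_n\le n^{-\gamma}$ with probability at least $1-Cn^{\gamma-1/2}$. On that event (A.14) holds for all these $N$ when $n$ is large. This proves (b).

*Proof of (c).* Return to $[0,1]$. Let $k=\lceil2\log n/\log\log n\rceil$, and let $\beta$ be a fixed nonzero smooth function supported in $(0,1)$. Put
$$u(x)=k^{-q}\sum_{j=1}^{2k+2}\alpha_j\,\beta\{(2k+2)x-j+1\}.$$
Choose $\alpha$ to be an extreme point of the set of vectors in $[-1,1]^{2k+2}$ for which $u\perp\Pi_k$. At least $k+1$ of its coordinates equal $\pm1$. Hence $\|u\|_{C^q}\le C$ and $\|u\|_2\ge ck^{-q}$.

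For a small constant $\delta$, the densities $1$ and $1+\delta u$ both belong to $\mathcal F(q,L)$. By Lemma 1(d), the divergence between the corresponding laws of $W$ is at most $(C/k)^k=o(n^{-1})$. The total variation distance between the two laws of the sample therefore tends to zero. Under one of these densities, any estimator has $L_2$ error at least $ck^{-q}$ with probability at least $1/2-o(1)$. ∎
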